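# A Change-of-Measure Proof of the Finite Blocklength Achievability Bound for the Arbitrarily-Varying Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the finite blocklength achievability bound of Kosut and Kliewer for the arbitrarily-varying channel (AVC). The bound concerns deterministic codes under average probability of error, with a finite state set and arbitrary input and output alphabets. The proof conditions a random codebook on being bad for one state, and then bounds its mean error probability using the chain rule for relative entropy, Pinsker's inequality, and Jensen's inequality. No large deviation bound for dependent variables is needed, and nothing is truncated. The resulting bound contains the original one and improves its constants.

## I. Introduction

A code that is to withstand a jammer must work for every signal the jammer might send, including signals chosen after inspecting the codebook. The arbitrarily-varying channel (AVC) models this requirement. When the encoder and decoder share no randomness, the usual random coding argument is not enough: it gives a good codebook for each state, whereas a single codebook must serve all states. Csiszár and Narayan [1] overcame this difficulty with a Chernoff bound for dependent variables. Kosut and Kliewer [2, Thm. 1] refined their method into a single-shot bound resembling the random coding union (RCU) bound of [3], and based their achievability analysis of the AVC dispersion on it. For binary additive channels, Langberg [4] took another route, through Vu's concentration inequality for non-Lipschitz functions.

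In this paper, we give a simpler proof of [2, Thm. 1], with the same hypotheses and smaller constants. The setting is average probability of error and a finite state set $\mathcal S$. If every codebook failed for some state, then one state would defeat at least a fraction $1/|\mathcal S|$ of all codebooks. A random codebook conditioned on this event is still exchangeable, and its relative entropy from an i.i.d. codebook is at most $\ln|\mathcal S|$. These facts let us carry out the ordinary random coding calculation for the conditioned codebook, and the mean error probability turns out too small for the codebook to be bad.

The technique of conditioning a product measure on an event and applying the chain rule and Pinsker's inequality is due to Marton [5], [6]; see also Csiszár [7]. Related changes of measure have been used for strong converses [8] and to control selection bias [9], [10]. From [2] we retain the decoder, the quantities appearing in the bound, and the distinction between earlier and later codewords. The contribution here is to apply the change of measure to the codebook itself, so that a single expectation replaces the tail estimates of [2].

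## II. Preliminaries

### A. Notation

We write $[M]=\{1,\ldots,M\}$ and $c^i=(c_1,\ldots,c_i)$. The $M$-fold product of a distribution $P$ is $P^M$. A random vector is *exchangeable* if permuting its coordinates does not change its distribution. All sets and functions are taken to be measurable. The logarithm $\log$ has base 2, while $\ln$ and the relative entropy $D(\cdot\|\cdot)$ use base $e$.

We write $Q\le KP$ if $Q(\mathcal E)\le KP(\mathcal E)$ for every event $\mathcal E$. In this case $dQ/dP\le K$, so $D(Q\|P)\le\ln K$, and $\mathbb E_Qf\le K\,\mathbb E_Pf$ for every $f\ge0$.

We use two textbook facts about relative entropy (see, e.g., [11]). First, let $Q\le KP^M$, and let $Q_i$ be the marginal of $Q$ on the first $i$ coordinates. The *chain rule* states that

$$
\sum_{i=1}^M D(Q_i\,\|\,Q_{i-1}\times P)=D(Q\|P^M), \tag{1}
$$

where $Q_0\times P$ means $P$. (If $r_i=dQ_i/dP^i$ and $r_0=1$, the $i$th term is $\mathbb E_Q\ln(r_i/r_{i-1})$, so the sum telescopes on any alphabet.) Second, *Pinsker's inequality* states that $\sup_{\mathcal E}|Q(\mathcal E)-P(\mathcal E)|\le\sqrt{D(Q\|P)/2}$ for any distributions $P,Q$ on the same space. Hence, if $f$ takes values in $[0,2]$,

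$$
\mathbb E_Qf\le\mathbb E_Pf+\sqrt{2D(Q\|P)}. \tag{2}
$$

### B. Problem Description

A single-shot AVC consists of an input alphabet $\mathcal X$, a state set $\mathcal S$, an output alphabet $\mathcal Y$, and a conditional distribution $W(\cdot|x,s)$ on $\mathcal Y$. A code with $M$ messages consists of a codebook $c^M\in\mathcal X^M$ and a decoder $\psi:\mathcal Y\to[M]$. Its average probability of error under state $s$ is

$$
\frac1M\sum_{i=1}^M W\big(\{y:\psi(y)\ne i\}\,\big|\,c_i,s\big). \tag{3}
$$

It is an $(M,\epsilon)$ code if (3) is at most $\epsilon$ for every $s\in\mathcal S$.

The $n$-length cost-constrained AVC is the special case with a memoryless channel $W^n$, input alphabet $\mathcal X^n(\Gamma)$, and state set $\mathcal S^n(\Lambda)$. These are the sets of input and state sequences whose average costs are at most $\Gamma$ and $\Lambda$, respectively. An $(M,\epsilon)$ code for this channel is called an $(M,n,\epsilon)$ code.

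## III. Finite Blocklength Achievability Bound

The following theorem is the bound of Kosut and Kliewer, with improved constants.

**Theorem 1.** Let $\mathcal S$ be finite. Fix a positive integer $M$, a distribution $P_X$ on $\mathcal X$, a set $\mathcal A\subseteq\mathcal X\times\mathcal Y$, and a test $Z:\mathcal X\times\mathcal X\times\mathcal Y\to\{0,1\}$ satisfying

$$
Z(x,\bar x,y)\,Z(\bar x,x,y)=0\quad\text{for all }x,\bar x,y. \tag{4}
$$

For $s\in\mathcal S$, let $(X,\bar X,Y_s)\sim P_X(x)P_X(\bar x)W(y|x,s)$, and define

$$
\begin{aligned}
a_s&=\mathbb P\big((X,Y_s)\notin\mathcal A\big),\\
q_s(\bar x)&=\mathbb P\big(Z(X,\bar x,Y_s)=0,\ (X,Y_s)\in\mathcal A\big),\\
\alpha_s&=\mathbb E\,q_s(\bar X),\qquad \gamma_s=\operatorname{ess\,sup}\,q_s(\bar X).
\end{aligned}
$$

Then there is a code with $M$ messages whose average probability of error under each $s\in\mathcal S$ is at most

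$$
\epsilon_s=a_s+(\log e)M\alpha_s+\gamma_s\log|\mathcal S|+\sqrt{\frac{2\ln|\mathcal S|}{M}}. \tag{5}
$$

In particular, there is an $(M,\max_s\epsilon_s)$ code.

In this notation, [2, Thm. 1] asserts the existence of an $(M,\epsilon)$ code with

$$
\epsilon\le\max_s\left[a_s+(2\log e)M\alpha_s+2\gamma_s\log(3|\mathcal S|)+\sqrt{\frac{2\ln(3|\mathcal S|)}{M}}\right]. \tag{6}
$$

Each term of (5) is at most the corresponding term of (6), and (6) is vacuous for infinite $\mathcal S$. Thus Thm. 1 implies [2, Thm. 1] in full.

We use the decoder of [2]. It outputs the message $i$ whose codeword passes the test against every other codeword, meaning that $Z(c_i,c_j,y)=1$ for all $j\ne i$. By (4), at most one message has this property; if none does, the decoder outputs 1. The error probability (3) is therefore at most

$$
P_e(c^M|s)=\frac1M\sum_{i=1}^M W\big(\{y:Z(c_i,c_j,y)=0\text{ for some }j\ne i\}\,\big|\,c_i,s\big). \tag{7}
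$$

Note that $P_e(c^M|s)$ does not depend on the order of the codewords.

*Remark 1.* When $|\mathcal S|=1$, the last two terms of (5) are zero. Following [2, Remark 2], let $\imath$ be the information density and let $p(x,y)=\mathbb P(\imath(\bar X;y)\ge\imath(x;y))$. Choose

$$
Z(x,\bar x,y)=\mathbf 1\big(\imath(x;y)>\imath(\bar x;y)\big),\qquad
\mathcal A=\{(x,y):(\log e)M\,p(x,y)\le1\}.
$$

Then (5) equals $\mathbb E\min\{1,(\log e)M\,p(X,Y)\}$, which is the RCU bound of [3] with $(\log e)M$ in place of $M-1$.

To prove Thm. 1, we first bound the mean of (7) for a random codebook whose codewords need not be independent.

**Lemma 2.** In the setting of Thm. 1, fix $s\in\mathcal S$ and $K\ge1$. If $C^M$ is an exchangeable random codebook with distribution $Q\le KP_X^M$, then

$$
\mathbb E\,P_e(C^M|s)\le a_s+(\log e)M\alpha_s+\gamma_s\log K+\sqrt{\frac{2\ln K}{M}}. \tag{8}
$$

*Proof:* For $i\in[M]$ and $c^i\in\mathcal X^i$, let $Y\sim W(\cdot|c_i,s)$ and define

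$$
h_i(c^i)=\mathbb P\big((c_i,Y)\notin\mathcal A\big)+2\,\mathbb P\big((c_i,Y)\in\mathcal A,\ Z(c_i,c_j,Y)=0\text{ for some }j<i\big).
$$

The two events are disjoint, so $0\le h_i\le2$. The same expression with $j>i$ in place of $j<i$ equals $h_{M+1-i}(c_M,c_{M-1},\ldots,c_i)$. By the union bound, the $i$th summand in (7) is at most the average of these two values. Since reversing $C^M$ does not change its distribution,

$$
\mathbb E\,P_e(C^M|s)\le\frac1M\sum_{i=1}^M\mathbb E\,h_i(C^i). \tag{9}
$$

We now replace $C_i$ by a codeword $X\sim P_X$ drawn independently of $C^M$. Let $d_i=D(Q_i\|Q_{i-1}\times P_X)$. Let $\bar q=\mathbb E\,q_s(C_j)$, which by exchangeability does not depend on $j$. Then

$$
\mathbb E\,h_i(C^i)\le\mathbb E\,h_i(C^{i-1},X)+\sqrt{2d_i}\le a_s+2(i-1)\bar q+\sqrt{2d_i}, \tag{10}
$$

where the first inequality is (2), and the second follows from the union bound over $j<i$ and the definition of $q_s$. By (1), $\sum_i d_i\le\ln K$. Averaging (10) over $i$ and using the concavity of the square root gives

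$$
\mathbb E\,P_e(C^M|s)\le a_s+(M-1)\bar q+\sqrt{\frac{2\ln K}{M}}. \tag{11}
$$

It remains to bound $\bar q$. If $\gamma_s=0$, then $\bar q\le K\alpha_s=0$ and we are done. Otherwise,

$$
2^{M\bar q/\gamma_s}\le\mathbb E\,2^{\sum_jq_s(C_j)/\gamma_s}\le K\Big(\mathbb E\,2^{q_s(X)/\gamma_s}\Big)^M\le K\Big(1+\frac{\alpha_s}{\gamma_s}\Big)^M, \tag{12}
$$

where we have used, in order, Jensen's inequality, $Q\le KP_X^M$, and $2^u\le1+u$ for $u\in[0,1]$. Taking logarithms and using $\log(1+u)\le u\log e$ gives

$$
M\bar q\le\gamma_s\log K+(\log e)M\alpha_s.
$$

Substituting into (11) proves (8). ∎

*Proof of Thm. 1:* Let $\mathcal B_s=\{c^M:P_e(c^M|s)>\epsilon_s\}$. Any codebook outside $\bigcup_s\mathcal B_s$ has the required property, so suppose that these sets cover $\mathcal X^M$. Then $P_X^M(\mathcal B_s)\ge1/|\mathcal S|$ for some $s$.

Draw $C^M$ from $Q=P_X^M(\,\cdot\,|\mathcal B_s)$. We have $Q\le|\mathcal S|P_X^M$, and $C^M$ is exchangeable because $\mathcal B_s$ is invariant under permutations. Lemma 2 with $K=|\mathcal S|$ gives $\mathbb E\,P_e(C^M|s)\le\epsilon_s$. But $P_e(C^M|s)>\epsilon_s$ with probability one, a contradiction. ∎

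*Remark 2.* The Chernoff bound [2, Lemma 2] requires an almost sure bound on the conditional mean of each error term, and the available estimate of that mean involves the random sum $\sum_{j<i}q_s(C_j)$. For this reason the proof in [2] truncates the error terms. It then controls three events for each state: one to undo the truncation, one for earlier codewords, and one for later codewords. In (10), only the expectation of this sum is needed, so these steps disappear.

This also explains the constants. The factor 3 in (6) counts the three events. The factors of 2 multiplying $\alpha_s$ and $\gamma_s$ come from bounding the sums over $j<i$ and over $j>i$ each by the sum over all $j$.

## IV. Relation to the Dispersion Bounds

For an $n$-length AVC, Thm. 1 takes the following form.

**Corollary 3.** Consider an $n$-length cost-constrained AVC with finite single-letter state alphabet $\mathcal S$. Fix a distribution on $\mathcal X^n(\Gamma)$, a set $\mathcal A$, and a test $Z$ satisfying (4). Suppose that, for some $\eta>0$, we have $M\ge2^{n\eta}$ and $\gamma_{s^n}\le2^{-n\eta}$ for all $s^n\in\mathcal S^n(\Lambda)$. Then there is an $(M,n,\epsilon)$ code with

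$$
\epsilon\le\max_{s^n\in\mathcal S^n(\Lambda)}\big[a_{s^n}+(\log e)M\alpha_{s^n}\big]+n2^{-n\eta}\log|\mathcal S|+2^{-n\eta/2}\sqrt{2n\ln|\mathcal S|}. \tag{13}
$$

*Proof:* Apply Thm. 1 with state set $\mathcal S^n(\Lambda)$, which has at most $|\mathcal S|^n$ elements. ∎

This is how the single-shot bound enters the second-order achievability argument of [2, Thm. 4]. There, the input is uniform on a type class, and $\mathcal A$ and $Z$ are chosen so that $M\alpha_{s^n}\le1/\sqrt n$ and $\gamma_{s^n}$ is exponentially small. The remaining term $a_{s^n}$ is estimated by a Berry–Esseen-type theorem. Corollary 3 may be substituted for [2, Thm. 1] in that argument. The asymptotic estimates and the converse in [2] are separate from the single-shot bound, and we do not reprove them here.
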